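# A Short Proof of Valid Inference for Index-Based Treatment Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

An index-based policy treats the fixed fraction of agents with the lowest index, so outcomes in a trial of such a policy are dependent. Boehmer, Nair, Shah, Janson, Taneja and Tambe showed that estimators of the policy's effect are nevertheless asymptotically normal, with a variance that can be estimated consistently. Their proof combines empirical process theory, a bias bound of Imai and Li, and an analysis of nearest-neighbor regression. We replace all three by one second-moment identity, obtained by leaving two agents out of the sample. The resulting proof is elementary and handles the base, subgroup and hybrid estimators together. It needs no density for the index, no bounded variation and no bound on conditional variances.

## 1 Introduction

A program that can afford to treat only some of its participants often ranks them by an index and treats those who come first. In a randomized control trial (RCT) of such a policy, each agent's treatment depends on everyone else's index. The central limit theorem (CLT) for independent observations therefore does not directly give confidence intervals.

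Boehmer et al. [1] obtained valid intervals for this design. Their main result [1, Theorem 4.2; formally Theorem F.2 and Appendix G.3] says that the *base estimator*, which compares the total rewards of the two arms, is asymptotically normal with a consistently estimable variance. They give companion results for a *subgroup* and a *hybrid* estimator.

Our proof compares selection by rank with selection by a fixed threshold and squares the difference. A cross term survives only if the two rules disagree on both of its agents. Given all the other agents, this means that two independent points fall into the same interval, so the conditional expectation of the cross term is the square of a single integral. This one computation gives the normal limit, the centering and the variance estimate.

In **Section 3**, we describe the trial and the earlier proofs. In **Section 4.1**, we state the lemma that the computation yields. In **Sections 4.2–4.4**, we state the results for the three estimators. **Appendices A–C** contain the complete proofs. **Appendix D** checks that our assumptions cover those of [1]. It also shows that two statements printed there about the subgroup estimator need correction, neither of which affects the main result.

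## 2 Preliminaries

Agents are i.i.d. from a fixed distribution. Each has covariates $\mathbf x$, an index $W=\Upsilon(\mathbf x)$, and rewards $R(1)$ with treatment and $R(0)$ without. Write $\Delta=R(1)-R(0)$. Fix a treatment fraction $\alpha\in(0,1)$. Among $n$ agents, the policy selects the $k=\lceil\alpha n\rceil$ with the lowest index.

Let $F$ be the distribution function of $W$, let $F^{-1}$ be its quantile function, and put $q_\alpha=F^{-1}(\alpha)$. Ties, for which [1] specifies no rule, are broken by giving each agent an independent uniform variable $\xi$ on $(0,1)$. Set
$$U=F(W-)+\xi\,\bigl(F(W)-F(W-)\bigr),\qquad I=\mathbf 1\{U\le\alpha\}.$$
Then $U$ is uniform on $(0,1)$ and $W=F^{-1}(U)$ almost surely [10]. The policy selects the $k$ agents with the smallest $U$. For continuous $F$, we simply have $U=F(W)$.

For a real function $Z$ of an agent's covariates and rewards, let $S_j(Z)$ be the sum of $Z_i$ over the $j$ agents with the smallest $U_i$. Define
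$$\varphi_Z(t)=\mathbb E[Z\mathbf 1\{U\le t\}]=\int_0^t m_Z(u)\,du,\qquad m_Z(u)=\mathbb E[Z\mid W=F^{-1}(u)].$$
We call $Z$ *regular with slope $\rho$* if $\mathbb EZ^2<\infty$ and $\varphi_Z$ has derivative $\rho$ at $\alpha$. If $m_Z$ is continuous at $\alpha$, this derivative exists and equals $\mathbb E[Z\mid W=q_\alpha]$. Linear combinations of regular variables are regular, and their slopes combine linearly.

**Statistics Notation.** We write $\|X\|_r=(\mathbb E|X|^r)^{1/r}$, and use $\overset d\to$ and $\overset p\to$ for convergence in distribution and in probability as $n\to\infty$. For $a\in\{0,1\}$, put
$$\mu_a=\mathbb E[IR(a)],\qquad \sigma_a^2=\operatorname{Var}(IR(a)),$$
$$\check\mu_0=\mathbb E[(1-I)R(0)],\qquad \check\sigma_0^2=\operatorname{Var}((1-I)R(0)).$$

## 3 Challenges and Previous Work

### 3.1 Estimators and RCT Design

The trial has two independent arms of $n$ agents. In the policy arm (superscript $p$) the selected agents are treated. In the control arm (superscript $c$) nobody is. The estimand, called $\tau^{\mathrm{new}}_{n,\alpha}(\pi)$ in [1], is the expected gain per treatment:
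$$\tau_n=\tfrac1k\,\mathbb E\,S_k(\Delta).$$
The three estimators are
$$\theta^{\mathrm{SG}}_n=\frac1k\Bigl(S_k^p(R(1))-S_k^c(R(0))\Bigr),$$
$$\theta^{\mathrm{base}}_n=\frac1k\Bigl(\sum_{i=1}^nR_i^p(0)+S_k^p(\Delta)-\sum_{i=1}^nR_i^c(0)\Bigr),$$
$$\theta_n(w)=(1-w)\,\theta^{\mathrm{SG}}_n+w\,\theta^{\mathrm{base}}_n\qquad(w\in\mathbb R).$$
In $\theta_n^{\mathrm{base}}$, the first two terms add up to the observed total reward of the policy arm.

### 3.2 Work by Boehmer et al.

The proof in [1] meets three challenges, each with its own tool.

1. *The cutoff is random.* The functions $z\mathbf 1\{w\le t\}$ are shown to form a VC class and hence a Donsker class. Asymptotic equicontinuity is then combined with the linear expansion of a sample quantile.
2. *The estimand depends on $n$.* It is compared with its limit through a lemma of Imai and Li [8], which assumes bounded variation.
3. *The variance involves mean rewards at the cutoff.* Their local estimates are analyzed by adapting the truncation and exponential-moment argument of Cheng [4]. The second moments require a further bracketing argument.

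### 3.3 Work on Induced Order Statistics

The sums $S_j(Z)$ are partial sums of *induced order statistics*, or *concomitants*, whose limit theory goes back to Bhattacharya [2, 3]. The usual approach, developed by Yang [14], splits $Z$ into its regression on the index and a residual. It applies an $L$-statistic CLT to the first part and a conditional CLT to the second, and then joins the limits. Gribkova and Zitikis [6, Theorem 2.6] carry this out for weights that include our selection rule, assuming that the regression has locally bounded variation.

Yadlowsky et al. [13] also use $L$-statistics to linearize rank-weighted treatment effects. Li and Imai [9, Proposition 1] give a functional limit theorem for standard RCTs under second moments and a continuous conditional effect. These results reach beyond the single cutoff considered here, and the linear term in our lemma is the one familiar from them.

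Some elements of our argument are also classical. Mean-square approximation of rank statistics by independent sums goes back to Hájek [7] and Stigler [12]. Counting the observations between a sample quantile and its population value is standard in Bahadur-type arguments (see [5]). Pairwise dependence between selection indicators also enters the exact variance formula of [8, Theorem 1]. Our contribution is identity (4) below and its use for all three challenges. We are not aware of an earlier appearance of it.

## 4 Methodology

### 4.1 From Ranks to a Threshold

**Lemma 4.1.** *Let $j=j_n$ be integers with $j/n\to\alpha$.*

*(a) If $Z$ is integrable, then $S_j(Z)/n\overset p\to\mathbb E[IZ]$.*

*(b) If $Z$ is regular with slope $\rho$, then*
$$\Bigl\|S_j(Z)-j\rho-\sum_{i=1}^nI_i(Z_i-\rho)\Bigr\|_2=o\bigl(\sqrt n+|j-\alpha n|\bigr).$$

Taking $j=k$ in (b) removes the random cutoff. Because the error is small in mean square, we may subtract expectations, which centers the estimators at $\tau_n$. Using (b) at two values of $j$ and subtracting estimates $\rho$.

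We use the following assumptions. The second implies the first, with $\rho_\Delta=\rho_1-\rho_0$.

**Assumption 4.2.** $R(0)$ and $R(1)$ are square-integrable, and $\Delta$ is regular with slope $\rho_\Delta$.

**Assumption 4.3.** $R(0)$ and $R(1)$ are regular with slopes $\rho_0$ and $\rho_1$.

**Plug-in Estimates.** Choose integers $\ell=\ell_n$ with
$$\ell/n\to0,\qquad \liminf \ell/\sqrt n>0.\tag{1}$$
Estimate $\rho_a$ by the mean reward of the last $\ell$ selected agents,
$$\hat\rho_a=\frac{S_k(R(a))-S_{k-\ell}(R(a))}{\ell},$$
and put $\hat\rho_\Delta=\hat\rho_1-\hat\rho_0$. Estimate $\mu_a,\sigma_a^2,\check\mu_0,\check\sigma_0^2$ and $\operatorname{Var}R(0)$ by sample means and variances, with the policy's selection indicator in place of $I$. Quantities involving $R(1)$ are computed in the policy arm, and those involving $R(0)$ in the control arm. A *plug-in estimate* substitutes these values into a formula.

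### 4.2 Inference for Subgroup Estimator

**Theorem 4.4.** *Under Assumption 4.3, $\sqrt n(\theta_n^{\mathrm{SG}}-\tau_n)\overset d\to\mathcal N(0,\sigma^2_{\mathrm{SG}})$, where*
$$\begin{aligned}\alpha^2\sigma^2_{\mathrm{SG}}&=\sum_{a=0}^1\operatorname{Var}\bigl(I(R(a)-\rho_a)\bigr)\\&=\sum_{a=0}^1\bigl(\alpha(1-\alpha)\rho_a^2-2(1-\alpha)\rho_a\mu_a+\sigma_a^2\bigr).\end{aligned}$$
*The plug-in estimate of $\sigma^2_{\mathrm{SG}}$ is consistent.*

### 4.3 Inference for Base Estimator

The next statement contains the main result of [1].

**Theorem 4.5.** *Under Assumption 4.2, $\sqrt n(\theta_n^{\mathrm{base}}-\tau_n)\overset d\to\mathcal N(0,\sigma^2_{\mathrm{base}})$, where*
$$\begin{aligned}\alpha^2\sigma^2_{\mathrm{base}}&=\operatorname{Var}\bigl(R(0)+I(\Delta-\rho_\Delta)\bigr)+\operatorname{Var}R(0)\\&=\alpha(1-\alpha)\rho_\Delta^2+\bigl(2\alpha\check\mu_0-2(1-\alpha)\mu_1\bigr)\rho_\Delta+\sigma_1^2+\check\sigma_0^2-2\mu_1\check\mu_0+\operatorname{Var}R(0).\end{aligned}$$
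*Under Assumption 4.3, the plug-in estimate of $\sigma^2_{\mathrm{base}}$ is consistent.*

### 4.4 Inference for Hybrid Estimator

Define
$$\begin{aligned}A&=2\bigl(\alpha(1-\alpha)\rho_0^2-2\alpha\rho_0\check\mu_0+\check\sigma_0^2\bigr),\\B&=-2\bigl(\mu_0+\mu_1-\alpha(\rho_0+\rho_1)\bigr)\bigl(\check\mu_0-(1-\alpha)\rho_0\bigr),\\C&=\alpha^2\sigma^2_{\mathrm{SG}}.\end{aligned}$$

**Theorem 4.6.** *Under Assumption 4.3, for any data-dependent weights $\hat w_n\overset p\to w\in\mathbb R$,*
$$\sqrt n\bigl(\theta_n(\hat w_n)-\tau_n\bigr)\overset d\to\mathcal N(0,\sigma^2(w)),\qquad \alpha^2\sigma^2(w)=Aw^2+Bw+C.$$
*The plug-in estimate of $\sigma^2(w)$, evaluated at $\hat w_n$, is consistent. If $A>0$, the variance is minimized at $w^*=-B/(2A)$, and the plug-in estimate of $w^*$ is consistent. If $A=0$, all weights give the same variance.*

**Confidence Intervals.** Let $\theta_n$ be any of these estimators, with positive limiting variance and plug-in estimate $\hat\sigma^2$. By Slutsky's theorem, the interval $\theta_n\pm z_{1-\beta/2}\,\hat\sigma/\sqrt n$ covers $\tau_n$ with probability tending to $1-\beta$. Here $z_\gamma$ is the standard normal $\gamma$-quantile.

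## References

[1] N. Boehmer, Y. Nair, S. Shah, L. Janson, A. Taneja and M. Tambe. Evaluating the effectiveness of index-based treatment allocation. arXiv:2402.11771, February 2024. Statement numbers refer to this version.

[2] P. K. Bhattacharya. Convergence of sample paths of normalized sums of induced order statistics. *Ann. Statist.* 2 (1974), 1034–1039.

[3] P. K. Bhattacharya. An invariance principle in regression analysis. *Ann. Statist.* 4 (1976), 621–624.

[4] P. E. Cheng. Strong consistency of nearest neighbor regression function estimators. *J. Multivariate Anal.* 15 (1984), 63–72.

[5] N. Gribkova and R. Helmers. On the Bahadur–Kiefer representation for intermediate sample quantiles. arXiv:1106.2260.

[6] N. Gribkova and R. Zitikis. Weighted allocations, their concomitant-based estimators, and asymptotics. arXiv:1710.03305.

[7] J. Hájek. Asymptotic normality of simple linear rank statistics under alternatives. *Ann. Math. Statist.* 39 (1968), 325–346.

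[8] K. Imai and M. L. Li. Statistical inference for heterogeneous treatment effects discovered by generic machine learning in randomized experiments. arXiv:2203.14511, version of December 2023.

[9] M. L. Li and K. Imai. Statistical performance guarantee for subgroup identification with generic machine learning. arXiv:2310.07973, version of November 2026.

[10] L. Rüschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. *J. Statist. Plann. Inference* 139 (2009), 3921–3927.

[11] S. M. Stigler. The asymptotic distribution of the trimmed mean. *Ann. Statist.* 1 (1973), 472–477.

[12] S. M. Stigler. Linear functions of order statistics with smooth weight functions. *Ann. Statist.* 2 (1974), 676–693.

[13] S. Yadlowsky, S. Fleming, N. Shah, E. Brunskill and S. Wager. Evaluating treatment prioritization rules via rank-weighted average treatment effects. arXiv:2111.07966.

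[14] S. S. Yang. Linear combination of concomitants of order statistics with application to testing and estimation. *Ann. Inst. Statist. Math.* 33 (1981), 463–470.

## A Additional Material for Section 4.1: Proof of Lemma 4.1

Let $J_i$ indicate that $U_i$ is among the $j$ smallest values, and put $D_i=J_i-I_i$. The sets $\{i:J_i=1\}$ and $\{i:I_i=1\}$ are initial segments of the same ordering, so one contains the other. Hence all nonzero $D_i$ have the same sign, and by symmetry
$$\mathbb E|D_1|=\frac1n\,\mathbb E\Bigl|j-\sum_{i=1}^nI_i\Bigr|\le\frac{s_n}n\to0,\qquad\text{where } s_n:=\sqrt n+|j-\alpha n|.$$
The integral of a fixed integrable variable over events of vanishing probability tends to zero. Thus
$$\mathbb E|D_1Z_1|\to0\quad\text{for every integrable }Z.\tag{2}$$

**Part (a).** We have $\mathbb E\bigl|S_j(Z)-\sum_iI_iZ_i\bigr|\le n\,\mathbb E|D_1Z_1|=o(n)$. The law of large numbers for $I_iZ_i$ gives the claim.

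**Part (b).** Put $Y=Z-\rho$. Since $\sum_iJ_i=j$, the error to be bounded is $\sum_iD_iY_i$. Define
$$H(t)=\mathbb E\bigl[Y(\mathbf 1\{U\le t\}-I)\bigr]=\varphi_Z(t)-\varphi_Z(\alpha)-\rho(t-\alpha).$$
This function is bounded and satisfies $H(\alpha)=H'(\alpha)=0$. So $H(t)=(t-\alpha)\eta(t)$, where $\eta$ is bounded on $[0,1]$ and $\eta(t)\to\eta(\alpha)=0$ as $t\to\alpha$.

Take $n\ge7$ large enough that $2\le j\le n-2$. Leave out agents 1 and 2, and let $V_1<\dots<V_{n-2}$ be the ordered values of $U_3,\dots,U_n$. Agents 1 and 2 are both among the $j$ lowest exactly when $\max(U_1,U_2)<V_{j-1}$. Neither is among them exactly when $\min(U_1,U_2)>V_j$. As $D_1$ and $D_2$ cannot have opposite signs, almost surely
$$D_1D_2=\mathbf 1\{U_1,U_2\in(\alpha,V_{j-1})\}+\mathbf 1\{U_1,U_2\in(V_j,\alpha]\},\tag{3}$$
where an interval with reversed endpoints is empty.

Given the $V$'s, the pairs $(U_1,Y_1)$ and $(U_2,Y_2)$ are still independent copies of $(U,Y)$. So each indicator in (3), multiplied by $Y_1Y_2$, has a conditional expectation that factors into two equal integrals. Expanding the square of the error gives the identity
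$$\mathbb E\Bigl(\sum_{i=1}^nD_iY_i\Bigr)^2=n\,\mathbb E\bigl[|D_1|Y_1^2\bigr]+n(n-1)\,\mathbb E\Bigl[H(V_{j-1})^2\mathbf 1\{V_{j-1}>\alpha\}+H(V_j)^2\mathbf 1\{V_j<\alpha\}\Bigr].\tag{4}$$

The first term is $o(n)$, by (2) applied to $Y^2$.

For the second term, let $r\in\{j-1,j\}$. The uniform order statistic $V_r$ has the $\mathrm{Beta}(r,n-1-r)$ distribution. Its mean is $v=r/(n-1)$, and its fourth central moment is
$$\mathbb E(V_r-v)^4=\frac{3v(1-v)\bigl((n-7)v(1-v)+2\bigr)}{n(n+1)(n+2)}\le\frac1{n^2}.$$
Since $|nv-j|\le1$, we get $n\|V_r-\alpha\|_4\le s_n+1\le2s_n$. In particular $V_r\overset p\to\alpha$, so $\|\eta(V_r)\|_4\to0$ by bounded convergence. By the Cauchy–Schwarz inequality,
$$n^2\,\mathbb E\,H(V_r)^2\le n^2\|V_r-\alpha\|_4^2\,\|\eta(V_r)\|_4^2=o(s_n^2).$$
Both terms of (4) are therefore $o(s_n^2)$. ∎

## B Additional Material for Sections 4.2–4.4: Asymptotic Normality

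Apply Lemma 4.1(b) with $j=k$ and subtract expectations. Centering does not increase the $L^2$ norm, so for regular $Z$ with slope $\rho$,
$$S_k(Z)-\mathbb ES_k(Z)=\sum_{i=1}^n\Bigl(I_i(Z_i-\rho)-\mathbb E[I(Z-\rho)]\Bigr)+o_p(\sqrt n).\tag{5}$$

Fix $w\in\mathbb R$, and set
$$Z^{(a)}=R(a)-wR(0),\qquad T_a=w\sum_{i=1}^nR_i(0)+S_k(Z^{(a)}),$$
with $T_1$ computed in the policy arm and $T_0$ in the control arm. The definitions give
$$k\,\theta_n(w)=T_1-T_0,\qquad k\,\tau_n=\mathbb ET_1-\mathbb ET_0.$$
Under Assumption 4.3, $Z^{(a)}$ is regular with slope $\kappa_a=\rho_a-w\rho_0$. For $w=1$, Assumption 4.2 suffices, because $Z^{(1)}=\Delta$ has slope $\kappa_1=\rho_\Delta$ and $Z^{(0)}=0$ has slope $\kappa_0=0$.

By (5), $T_a-\mathbb ET_a$ is, up to $o_p(\sqrt n)$, a centered sum of $n$ independent copies of the square-integrable variable
$$\psi_a=wR(0)+I\bigl(Z^{(a)}-\kappa_a\bigr).$$
The arms are independent and $k/n\to\alpha$, so the ordinary CLT yields
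$$\sqrt n\bigl(\theta_n(w)-\tau_n\bigr)\overset d\to\mathcal N\Bigl(0,\frac{\operatorname{Var}\psi_1+\operatorname{Var}\psi_0}{\alpha^2}\Bigr).$$
The cases $w=0$ and $w=1$ are the limits in Theorems 4.4 and 4.5. Together they show that random weights do not change the limit:
$$\sqrt n\bigl(\theta_n(\hat w_n)-\theta_n(w)\bigr)=(\hat w_n-w)\,\sqrt n\bigl(\theta_n^{\mathrm{base}}-\theta_n^{\mathrm{SG}}\bigr)=o_p(1)\,O_p(1).$$

The expanded variance formulas follow from $\operatorname{Var}I=\alpha(1-\alpha)$ and
$$\operatorname{Cov}(IR(a),I)=(1-\alpha)\mu_a,\qquad\operatorname{Cov}((1-I)R(0),I)=-\alpha\check\mu_0,$$
$$\operatorname{Cov}\bigl(IR(a),(1-I)R(0)\bigr)=-\mu_a\check\mu_0.$$
For Theorem 4.6, write $\psi_a=G_a+wK+w\rho_0$, where $G_a=I(R(a)-\rho_a)$ and $K=(1-I)(R(0)-\rho_0)$. Then
$$A=2\operatorname{Var}K,\qquad B=2\operatorname{Cov}(G_0+G_1,K),\qquad C=\operatorname{Var}G_0+\operatorname{Var}G_1.$$
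In particular, $A\ge0$, and $A=0$ forces $B=0$. The statements about the best weight follow by minimizing the quadratic. ∎

## C Additional Material for Sections 4.2–4.4: Variance Estimation

Apply Lemma 4.1(b) to $R(a)$ at $j=k$ and at $j=k-\ell$, and subtract. The independent sum does not depend on $j$, so it cancels. By (1),
$$\|\hat\rho_a-\rho_a\|_2=\frac{o(\sqrt n+\ell)}{\ell}\to0.$$

Lemma 4.1(a), applied to $R(a)$ and $R(a)^2$, shows that the estimates of $\mu_a$ and $\sigma_a^2$ are consistent. A sum over unselected agents is a full i.i.d. sum minus a sum over selected agents. The law of large numbers therefore also gives consistency for $\check\mu_0$, $\check\sigma_0^2$ and $\operatorname{Var}R(0)$.

Each variance is a polynomial in these quantities and $w$, and $w^*$ is continuous in them where $A>0$. Hence all the plug-in estimates are consistent. This completes the proofs of Theorems 4.4–4.6. ∎

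## D Additional Material for Section 3.2: Comparison of Assumptions

Nothing in this appendix is used in the proofs above.

### D.1 Base Estimator

For asymptotic normality, [1, Theorem F.2] assumes:

- (i) both rewards have finite second moments;
- (ii) $F$ has a positive derivative at $q_\alpha$;
- (iii) $m_\Delta$ is left-continuous, locally of bounded variation, and continuous at $\alpha$.

For variance estimation, [1, Appendix G] adds:

- (iv) $\lambda\mapsto\mathbb E[R(a)\mid W=\lambda]$ is continuous near $q_\alpha$ for $a=0,1$;
- (v) the conditional variances are bounded near $q_\alpha$;
- (vi) $\ell/n\to0$ and $\ell/(\sqrt n\log n)\to\infty$.

Conditions (i) and (iii) imply Assumption 4.2, with $\rho_\Delta=\mathbb E[\Delta\mid W=q_\alpha]$. Condition (ii) gives $F(q_\alpha)=\alpha$. Thus $I=\mathbf 1\{W\le q_\alpha\}$ almost surely, and our variance formulas are those of [1].

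Condition (ii) also makes $F^{-1}$ continuous at $\alpha$. So (i), (ii) and (iv) imply Assumption 4.3, with $\rho_a=\mathbb E[R(a)\mid W=q_\alpha]$. Condition (vi) implies (1), and (v) is not needed.

The local average in [1] divides $\ell+1$ rewards by $\ell$. It is $(1+1/\ell)$ times our $\hat\rho_a$ with window $\ell+1$, so it has the same limit. Theorem 4.5 therefore gives the main result of [1] in full, including the consistency of the variance estimator proposed there.

### D.2 Subgroup and Hybrid Estimators

The normal limits in [1, Theorems F.3 and H.3] are stated under (i)–(iii). Their proofs also use that $\lambda\mapsto\mathbb E[R(a)\mathbf 1\{W\le\lambda\}]$ has derivative $\rho_aF'(q_\alpha)$ at $q_\alpha$. This is justified there by the fundamental theorem of calculus, which requires a condition such as (iv).

Together with (i) and (ii), this differentiability implies Assumption 4.3. To see this, take $Z=R(a)$, $\rho=\rho_a$ and $H$ as in Appendix A. For every $\varepsilon>0$, the hypothesis gives $|H(t)|\le\varepsilon|t-\alpha|$ at $t=F(\lambda)$ for all $\lambda$ near $q_\alpha$. By continuity of $H$, the bound also holds at $t=F(\lambda-)$. It extends to each interval $[F(\lambda-),F(\lambda)]$, because $H$ is affine there and the interval lies on one side of $\alpha$. These intervals cover a neighborhood of $\alpha$, so $H'(\alpha)=0$.

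### D.3 Corner Cases

**A condition on the individual rewards is needed.** Let $W$ be uniform on $(0,1)$ and let $R(0)=R(1)=I$. Conditions (i)–(iii) hold, as do the assumptions listed for [1, Theorem 4.1]. Here $\tau_n=0$ and
$$k\,\theta_n^{\mathrm{SG}}=\min(k,N_1)-\min(k,N_0),$$
where $N_0,N_1$ are independent $\mathrm{Binomial}(n,\alpha)$ variables. Hence
$$\sqrt n\,\theta_n^{\mathrm{SG}}\overset d\to\sqrt{(1-\alpha)/\alpha}\,\bigl(\min(0,X_1)-\min(0,X_0)\bigr)$$
for independent standard normal $X_0,X_1$. The limit has an atom of mass $1/4$ at zero, so it is not normal. Thus Theorem 4.4 would be false under (i)–(iii) alone. Stigler [11] found the same phenomenon for trimmed means.

**The two subgroup variance estimators of [1] differ.** Theorem 4.4 covers the estimator in [1, Appendix G.1]. The other one, displayed in [1, Theorem 4.1], is not consistent as printed. Let $R(0)=R(1)\sim\mathcal N(b,1)$ be independent of a uniform index, with $b\ne0$. Then $\sigma^2_{\mathrm{SG}}=2/\alpha$. By Lemma 4.1(a), each of the first two terms of that display tends in probability to $\alpha^{-2}\,\mathbb E[I(R(0)-\alpha b)^2]$, and the third tends to zero. The limit is $(2/\alpha)\bigl(1+(1-\alpha)^2b^2\bigr)$, which exceeds $\sigma^2_{\mathrm{SG}}$.
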